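# What Can Survive Convergence: Sharp Limits on Edge Decodability at a Fixed Optimum of the Graph Contrastive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The InfoNCE objective of graph contrastive learning (GCL) does not involve the edges of the graph, and this has been proposed as the reason that long training erases structure. We determine how much structure an optimum of this objective can hold. Embeddings are treated as free unit vectors, and structure is measured by the edge-prediction AUC of a bilinear probe of rank $r$.

Take any global minimizer for $N$ nodes, at a fixed temperature and in a large dimension $d\le N$. For every graph of maximum degree $\Delta$, its points can be assigned to the nodes so that a probe of logarithmic rank has AUC at least $1-3d^{-c/\Delta}$. Exact convergence therefore does not force structural degradation.

For an Erdős–Rényi graph of mean degree $1\le D=o(N)$, drawn independently of the minimizer, we find the best AUC over all assignments and probes. It is $\frac12+(1+o(1))\,\gamma(2\log N/D)$ for an explicit function $\gamma$, provided that $d$ is superpolylogarithmic, $r\ge\log^2N$ and $dr=o(N)$. In this range the answer is the same for every dimension, temperature and minimizer.

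## 1 Introduction

GCL methods such as GRACE (Zhu et al., 2020) train an encoder to match two views of each node and to separate different nodes. Anonymous (2027) recently documented *contrastive overfitting*: late in training the loss keeps falling, while node classification and edge decodability both get worse. They trace this to the geometry of the optimum. When $d\ge N-1$, the loss is minimized by a regular simplex, and a structural alignment score must vanish as the simplex is approached.

In practice $d$ is far below $N$. The simplex is then out of reach, the minimizers are in general unknown, and those authors note that their bound may not certify any degradation. One might hope that a better description of the minimizers would close this gap.

We therefore ask: *Does reaching the optimum force the graph to become undecodable? If not, how much of the graph can an optimum hold?* Our starting point is that the loss selects a set of points but is indifferent to which node receives which point. This assignment carries about $\log N$ nats per node. We show that, for random graphs and over a wide range of dimensions, every minimizer can convert asymptotically all of this freedom into decodable structure. Earlier work is discussed in Appendix A.

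Our contributions are the following.

- We show that every minimizer in large dimension $d\le N$ can be relabeled to decode any given graph of maximum degree $o(\log d)$ with AUC tending to one. The alignment bound of Anonymous (2027) therefore cannot be upgraded to a bound that forces low decodability.
- We determine the best AUC that a fixed minimizer can reach on an independent Erdős–Rényi graph, including the constant, for superpolylogarithmic $d$ and $\log^2N\le r=o(N/d)$. It moves from one to chance as the mean degree passes the order $\log N$.
- We show that, for a fixed minimizer, $d\ge N^\delta$ and $\log d\le r=o(N/d)$, the worst-case error at constant degree $\Delta\ge3$ is $N^{-\Theta_\delta(1/\Delta)}$.

## 2 Preliminaries

**Notations.** $\mathcal G=([N],\mathcal E)$ is a simple graph with at least one edge and one non-edge, and $M=\binom N2$. Logarithms are natural. The temperature $\tau>0$ is fixed and $\beta=1/\tau$. Limits are taken as $N\to\infty$, and w.h.p. means with probability tending to one.

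**Graph contrastive learning.** Let $u_1,\dots,u_n$, with $n=2N$, be the unit vectors in $\mathbb R^d$ that represent the two views of all nodes. Let $a^+$ be the positive partner of $a$. The GRACE objective is

$$\mathcal L_{\rm con}=\frac1n\sum_{a=1}^n\Big[\log\sum_{b\ne a}e^{\beta u_a^\top u_b}-\beta u_a^\top u_{a^+}\Big].$$

As in Anonymous (2027), we minimize over all unit vectors. We denote the minimum by $\mathcal L^*$.

**Definition 1 (Optimal Geometry).** *Fix $K\ge0$. A tuple $X=(x_1,\dots,x_N)$ is $K$-optimal if it is the first view of an embedding with $\mathcal L_{\rm con}\le\mathcal L^*+K/N$.*

Exact global minimizers are the case $K=0$. Applying a permutation $\pi$ to both views gives node $i$ the point $x_{\pi(i)}$ and leaves the loss unchanged.

**Structural decodability.** We use the probe of Anonymous (2027, Eq. 4). It scores a pair of points by $s_{ab}=x_a^\top Wx_b$, where $W=\mathbf P\,\mathrm{diag}(\mathbf a)\mathbf P^\top$ has rank at most $r$. Its AUC is the probability that a uniform edge outscores a uniform non-edge, with ties counted as one half. An additive bias has no effect.

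**Definition 2 (Attainable Decodability).** *$\mathrm{Dec}_r(X,\mathcal G)$ is the largest AUC over all permutations $\pi$ and all probes of rank at most $r$.*

## 3 Theoretical Analysis

We first treat arbitrary sparse graphs, then obtain an exact law for random graphs, and finally examine how far these statements extend. All proofs are in Appendix B.

### 3.1 Every Optimum Can Carry Every Sparse Graph

**Theorem 1 (Convergence Does Not Force Degradation).** *There are an absolute constant $c>0$ and a number $d_0=d_0(\tau,K)$ such that the following holds for $d_0\le d\le N$ and $r\ge\log d$. For every $K$-optimal $X$ and every graph of maximum degree $\Delta$,*

$$\mathrm{Dec}_r(X,\mathcal G)\ge1-3d^{-c/\Delta}.$$

The probe in the proof is a random projection drawn without looking at the graph. The structure is thus stored in the embedding and is not memorized by the probe.

The alignment score of Anonymous (2027, Corollary 1) is at most $\|XX^\top\|_F/N$. By Lemma 1 below, this is $O(d^{-1/2})$ under every relabeling. On bounded-degree graphs there are therefore exact minimizers whose alignment score tends to zero while their AUC tends to one.

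### 3.2 Mean Degree Determines the Capacity of an Optimum

Let $U$ be uniform on $[-\frac12,\frac12]$, and define

$$\psi(\lambda)=\log\mathbb Ee^{\lambda U}=\log\frac{\sinh(\lambda/2)}{\lambda/2},\qquad \gamma(x)=\inf_{\lambda>0}\frac{x+\psi(\lambda)}{\lambda}.$$

The function $\gamma$ is concave and increases from $0$ to $\frac12$. As $x\to0$, we have $\gamma(x)\sim\sqrt{x/6}$. Taking $\lambda=e^{1+x}$ shows that $\gamma(x)\le\frac12-e^{-1-x}$.

**Theorem 2 (Exact Decodability Law).** *Suppose that $\log d/\log\log N\to\infty$, $r\ge\log^2N$, $dr=o(N)$ and $1\le D=o(N)$. For each $N$, fix any $K$-optimal $X$, and then draw $\mathcal G\sim G(N,D/N)$. Then, w.h.p.,*

$$\mathrm{Dec}_r(X,\mathcal G)=\frac12+(1+o(1))\,\gamma\Big(\frac{2\log N}{D}\Big).$$

The argument of $\gamma$ is asymptotically $\log N!$ divided by the number of edges, which is the relabeling freedom available per edge. If $D=o(\log N)$, the AUC tends to one. If $D/\log N\to\infty$, it exceeds chance by $(1+o(1))\sqrt{\log N/(3D)}$. Table 1 gives intermediate values.

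Table 1: Limiting decodability given by Theorem 2.

| $D/\log N$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| AUC | 0.95 | 0.86 | 0.77 | 0.68 | 0.56 |

Within the stated range, a wider embedding, a larger probe or a different temperature gains nothing to leading order. The upper bound is a counting argument. The main work is to show that every minimizer attains it, although the minimizers themselves are unknown.

### 3.3 Sharpness and Scope

Theorem 2 does not resolve polynomially small errors. The next result shows that they are unavoidable at constant degree.

**Theorem 3 (Polynomial Error Is Necessary).** *Fix $\Delta\ge3$, let $N\Delta$ be even, and suppose that $dr=o(N)$. Fix any $X$, and then draw a uniform $\Delta$-regular graph. Then, w.h.p.,*

$$\mathrm{Dec}_r(X,\mathcal G)\le1-N^{-2/\Delta-o(1)}.$$

For $d\ge N^\delta$, this matches Theorem 1 up to a factor in the exponent that depends only on $\delta$.

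The upper bounds in Theorems 2 and 3 hold simultaneously for any $N^{o(N)}$ geometries chosen before the graph. They therefore cover all minimizers whenever there are at most that many up to rotation and relabeling. We do not know whether this is always so. The bounds cannot be made uniform over all $K$-optimal geometries for large $K$, as the following example shows.

**Proposition 1 (A Graph-Dependent Geometry Escapes the Limit).** *There are constants $C_0$ and $K(\tau)$ such that the following holds for large $N$ and $C_0\Delta^2\log N\le d\le N$. Every graph of maximum degree $\Delta$ has a $K(\tau)$-optimal embedding in which cosine similarity has AUC one.*

## 4 Conclusion

A contrastive optimum whose geometry ignores the graph can still encode the graph through the assignment of points to nodes. In the ranges above, this suffices to decode sparse graphs almost perfectly, and on random graphs its limit is an explicit function of $D/\log N$. These results concern free embeddings and do not say which assignment a trained GNN selects. They show that a theory of contrastive overfitting on sparse graphs must use more than the value of the loss, for example the encoder, the augmentations or the optimizer.

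# Appendix

## A Related Work

### A.1 Optima of Contrastive Objectives

The simplex optimum appears in Lu & Steinerberger (2022) and, for the GRACE loss, in Anonymous (2027). Alcala et al. (2026) describe the zero-temperature cross-entropy optima for $d+2\le N\le2d$. Wang & Isola (2020) identify the uniform measure as the population optimum, and Zhao et al. (2026) compare the population uniformity term with a kernel discrepancy. Lemma 1 is a finite-sample comparison of this kind, combined with the tensor identity behind the bounds of Welch (1974).

Saunshi et al. (2022) show that a small contrastive loss cannot by itself certify a good representation. Theorem 1 shows that an optimal loss cannot certify a structurally bad one. When the embedding is unconstrained, rank $O(\Delta)$ suffices for exact edge recovery (Chanpuriya et al., 2020). In our setting the points are dictated by the loss.

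### A.2 Random Graph Alignment

The closest precedents for Theorem 2 determine the maximal overlap of two independent Erdős–Rényi graphs (Ding et al., 2024; Du et al., 2025). There both matrices have independent entries. Here one matrix is deterministic and comes from a low-rank probe, and Lemma 3 replaces independence by near-orthogonality of its rows.

We borrow several ideas. Truncating a likelihood ratio on induced subgraphs follows Wu et al. (2023). Boosting a weak second-moment bound by concentration is due to Frieze (1990). The Gaussian behavior of random projections goes back to Diaconis & Freedman (1984). The neighborhood vectors in Appendix B.2 are a sign-reversed form of those used for Max-Cut by Carlson et al. (2021).

## B Theoretical Analysis

Unless stated otherwise, $C$ denotes a constant that depends only on $\tau$ and $K$.

For a probe and an unordered pair $e$ of points, define the centered rank

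$$q_e=\frac1{2M}\sum_f\operatorname{sgn}(s_e-s_f)\in[-\tfrac12,\tfrac12],$$

where $f$ ranges over all pairs. By antisymmetry, $\sum_eq_e=0$ and

$$\mathrm{AUC}=\frac12+\frac{\bar q}{1-|\mathcal E|/M},\qquad \bar q=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}q_{\pi(e)}.\tag{1}$$

### B.1 Geometry of the Optima

Let $\iota=\mathbb Ee^{\beta x^\top y}$ for independent uniform unit vectors $x,y$. Since $\mathbb E(x^\top y)^{2m}\le(2m-1)!!/d^m$, we have $1\le\iota\le e^{\beta^2/(2d)}$.

**Lemma 1.** *Let $d_0\le d\le N$, and let $X$ be $K$-optimal.*

*(a) $N^{-2}\sum_{a,b}(x_a^\top x_b)^2\le C/d$.*

*(b) $\mathcal L^*=\log(n\iota)-\beta+O(1/N)$.*

*(c) If $\log d/\log\log N\to\infty$, then for each fixed $\varepsilon>0$ at most $N^{1+o(1)}$ pairs satisfy $|x_a^\top x_b|>\varepsilon$.*

*Proof.* We work with all $n$ vectors. Put $t_{ab}=u_a^\top u_b$ and $R_a=n^{-1}\sum_be^{\beta t_{ab}}$, and write $\langle\cdot\rangle$ for the average over all indices. Since $R_a\ge e^{-\beta}$,

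$$\mathcal L_{\rm con}\ge\log n-\beta+\langle\log R_a\rangle-C/N.$$

Using the same independent uniform points in both views, Jensen's inequality gives $\mathcal L^*\le\log(e^\beta+(n-2)\iota)-\beta$. Hence

$$\langle\log(R_a/\iota)\rangle\le C/N.\tag{2}$$

Tilting by $e^{\theta t_{ab}}$ with $0\le\theta\le\beta$ multiplies a variance by at least $e^{-2\beta}$. Let $\bar u=\langle u_a\rangle$ and $c_1=\min\{\beta,\beta^2e^{-2\beta}/2\}$. Taylor's formula gives

$$\log R_a\ge\beta u_a^\top\bar u+c_1\operatorname{Var}_b(t_{ab}).$$

Averaging, and using $\langle(u_a^\top\bar u)^2\rangle\le\|\bar u\|^2$, gives $\langle\log R_a\rangle\ge c_1\langle t_{ab}^2\rangle$. By (2), $\langle t_{ab}^2\rangle\le C/d$, which proves (a).

Next let $T_m=\mathbb Ex^{\otimes m}$ for uniform $x$. By rotation invariance,

$$H_{ab}:=e^{\beta t_{ab}}-\iota=\sum_{m\ge1}\frac{\beta^m}{m!}(u_a^{\otimes m}-T_m)\cdot(u_b^{\otimes m}-T_m).\tag{3}$$

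Thus $H\succeq0$. Also $\|H\|\le\|H\|_F\le Cn/\sqrt d$. With $\mathcal D=\langle H_{ab}\rangle\ge0$,

$$\langle(R_a-\iota)^2\rangle=n^{-3}\mathbf 1^\top H^2\mathbf 1\le Cd^{-1/2}\mathcal D.$$

The inequality $\log(1+y)\ge y-Cy^2$ holds for $y\ge e^{-2\beta}-1$. For large $d$, it yields $\langle\log(R_a/\iota)\rangle\ge\mathcal D/2$. Applied to a minimizer, this proves (b). Together with (2), it gives $\mathcal D\le C/N$.

Each term of (3) has a nonnegative average, so

$$\langle t_{ab}^{2m}\rangle\le(2m/d)^m+(2m/\beta)^{2m}\,C/N.$$

Take $m=\lceil\log N/\log d\rceil$. Under the hypothesis of (c), $m\log(2m)=o(\log N)$. The right side is then $N^{-1+o(1)}$, and $\varepsilon^{-2m}=N^{o(1)}$. Markov's inequality proves (c). ∎

### B.2 Proof of Theorem 1

We take $c\le1/20$. The bound is trivial for $\Delta>\log d$, so assume $\Delta\le\log d$. Put $k=\lfloor\frac1{20}\log_2d\rfloor\le r$ and $\theta=d^{-1/10}$.

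**Sign patterns for the nodes.** Draw independent standard Gaussians $g_i\in\mathbb R^k$, and set

$$\omega_i=\operatorname{sign}\Big(g_i+\Delta^{-1/2}\sum_{j\sim i}g_j\Big)\in\{\pm1\}^k.$$

Along an edge, corresponding coordinates of the vectors in parentheses have covariance at least $2\Delta^{-1/2}$ and variances at most $2$. The arcsine formula gives $\mathbb E\,\omega_{il}\omega_{jl}\ge2/(\pi\sqrt\Delta)$. Nodes at distance greater than two have independent patterns. The number of nodes with a given pattern therefore has mean $N2^{-k}$ and variance at most $N(1+\Delta^2)$.

**Sign patterns for the points.** Independently draw a $k\times d$ standard Gaussian matrix $\Gamma$. Put $\xi_a=\Gamma x_a$ and use the probe $W=\Gamma^\top\Gamma$.

Consider at most four points, with Gram matrix $S$. The total variation distance between their projections and independent standard Gaussians is at most

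$$C\sqrt k\,\|S-I\|_F.\tag{4}$$

This follows from Pinsker's inequality if $\|S-I\|_F\le\frac12$, and is trivial otherwise. By (4) and Lemma 1(a), the number of points with a given pattern $\operatorname{sign}\xi_a$ has mean $N2^{-k}$ and variance at most $CN^2\sqrt{k/d}$.

Let $\mathcal R$ be the event that all node counts and point counts lie in $(1\pm\theta)N2^{-k}$. Chebyshev's inequality gives

$$\Pr(\mathcal R^c)\le C\,8^k\theta^{-2}\sqrt{k/d}\le C\theta.$$

**Assignment.** For each pattern, choose a uniformly random maximum matching between its nodes and its points. Extend the result arbitrarily to a permutation $\pi$.

Fix an edge $ij$, and condition on Gaussians for which $\mathcal R$ holds. Each endpoint is unmatched with probability at most $2\theta$. The probability that $i,j$ are matched to specified points with the right patterns is at most $2\cdot4^k/N^2$. Hence, for an independent uniform pair $\{a',b'\}$,

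$$\Pr[s_{\pi(i)\pi(j)}\le s_{a'b'}]\le C\theta+\frac{2\cdot4^k}{N^2}\sum_{a,b}\Pr\big[\operatorname{sign}\xi_a=\omega_i,\ \operatorname{sign}\xi_b=\omega_j,\ s_{ab}\le s_{a'b'}\big].$$

Replace the four projections by independent standard Gaussians $\zeta^1,\dots,\zeta^4$. By (4) and Lemma 1(a), this changes the right side by at most $C4^k\sqrt{k/d}\le C\theta$. Gaussian signs are independent of Gaussian magnitudes, so the last term becomes

$$2\Pr\Big[\sum_{l=1}^k\big(\omega_{il}\omega_{jl}|\zeta_l^1\zeta_l^2|-\zeta_l^3\zeta_l^4\big)\le0\Big].$$

The summands are independent and uniformly subexponential, with mean at least $4/(\pi^2\sqrt\Delta)$. Bernstein's inequality bounds this term by $2e^{-c'k/\Delta}$ for an absolute $c'>0$.

Averaging over the edges gives

$$\mathbb E[\tfrac12-\bar q]\le2e^{-c'k/\Delta}+C\theta\le3d^{-c/\Delta}$$

for small $c$ and large $d$. Some outcome achieves this bound. If $\bar q\ge0$ for that outcome, (1) finishes the proof. Otherwise $3d^{-c/\Delta}>\frac12$, and $W=0$ suffices. ∎

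### B.3 Proof of Theorem 2

#### The upper bound

A family of $m'\ge v$ real polynomials of bounded degree in $v$ variables has at most $(Cm'/v)^v$ sign patterns, zeros included (Warren, 1968; Pollack & Roy, 1993). The differences $s_e-s_f$ are cubic in the $(d+1)r$ probe parameters. Over all probes and permutations, the array $(q_{\pi(e)})_e$ therefore takes at most

$$\mathcal N=N!\,N^{O(dr)}=e^{(1+o(1))N\log N}$$

values. Allowing $N^{o(N)}$ geometries does not change this estimate.

Fix one array. Split $[-\frac12,\frac12]$ into consecutive intervals, one for each tie class in increasing order of score, with lengths proportional to the class sizes. Then $q_e$ is the midpoint of its interval, so Jensen's inequality gives $M^{-1}\sum_ee^{\lambda q_e}\le e^{\psi(\lambda)}$.

Let $\mathcal E$ be a uniform set of $m$ pairs. The Chernoff bound, which remains valid for sampling without replacement, gives $\Pr[\bar q>\gamma(x)]\le e^{-mx}$. Take $mx=\log\mathcal N+N\sqrt{\log N}$. With probability at least $1-e^{-N\sqrt{\log N}}$, every permutation and probe satisfy

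$$\bar q\le\gamma\big((1+o(1))N\log N/m\big).\tag{5}$$

Conditioned on its number of edges, $G(N,D/N)$ is uniform, and w.h.p. $m=(1+o(1))ND/2=o(M)$. By concavity, $\gamma(\alpha x)\le\alpha\gamma(x)$ for $\alpha\ge1$. The upper bound now follows from (1) and (5).

#### A probe with nearly orthogonal rows

Call a sequence of functions, indexed by $N$, *tame* if it is uniformly bounded and uniformly Lipschitz.

**Lemma 2.** *Under the hypotheses of Theorem 2, fix finitely many tame functions on $[-\frac12,\frac12]$. There is a probe of rank at most $\log^2N$ such that each of these functions $\phi$ satisfies the following, uniformly in $a$ and $a'$.*

*(i) $N^{-1}\sum_{b\ne a}\phi(q_{ab})=\mathbb E\phi(U)+o(1)$.*

*(ii) If $\mathbb E\phi(U)=0$, then $\big|N^{-1}\sum_{b\ne a,a'}\phi(q_{ab})\phi(q_{a'b})\big|\le\|\phi\|_\infty^2|x_a^\top x_{a'}|+o(1)$.*

*Proof.* Let $k=\lfloor\log^2N\rfloor$, and let $\Gamma$ be a $k\times d$ standard Gaussian matrix. Put $\xi_a=\Gamma x_a$ and $s_{ab}=\xi_a^\top\xi_b/\sqrt k$. By Bernstein's inequality and a union bound, w.h.p.

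$$\max_{a,b}|\xi_a^\top\xi_b/k-x_a^\top x_b|=o(1).\tag{6}$$

Let $f$ be tame on $\mathbb R^2$, and fix $u,v\in\mathbb R^k$ of norm at most $2$. The average $N^{-1}\sum_bf(u^\top\xi_b,v^\top\xi_b)$ has mean $\mathbb Ef(u^\top g,v^\top g)$, where $g$ is standard Gaussian. By Lemma 1(a), its Lipschitz constant as a function of $\Gamma$ is

$$O\Big(\Big\|N^{-1}\sum_bx_bx_b^\top\Big\|^{1/2}\Big)=O(d^{-1/4}).$$

By Gaussian concentration, it deviates from its mean by more than $d^{-1/8}$ with probability $e^{-\Omega(d^{1/4})}$. This allows a union bound over a $1/N$-net of pairs $(u,v)$, which has size $e^{O(\log^3N)}$. On the event (6), the average and its mean are $O(\sqrt k)$-Lipschitz in $(u,v)$. The deviation is therefore $o(1)$ for all such $u,v$.

Now substitute $u=\xi_a/\sqrt k$ and $v=\xi_{a'}/\sqrt k$, and use (6). W.h.p., uniformly in $a,a'$,

$$N^{-1}\sum_bf(s_{ab},s_{a'b})=\mathbb Ef(\zeta,\zeta')+o(1),\tag{7}$$

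where $\zeta,\zeta'$ are standard normals with correlation $x_a^\top x_{a'}$.

In particular, the empirical distribution function of the scores converges uniformly, in probability, to the normal distribution function $\Phi$. Hence $q_{ab}=\Phi(s_{ab})-\frac12+o(1)$ uniformly, and (7) gives (i). It also gives (ii), because the Hermite expansion of a centered function $\chi$ shows that $|\mathbb E\chi(\zeta)\chi(\zeta')|\le|\mathbb E\zeta\zeta'|\,\mathbb E\chi(\zeta)^2$. ∎

#### Few permutations correlate with the probe

Let $F$ be a symmetric $N\times N$ matrix with zero diagonal and entries bounded in absolute value by a constant $B$. Assume that

$$\text{for each fixed }\delta>0,\quad\#\{(a,a'):|(F^2)_{aa'}|>\delta N\}\le N^{1+o(1)}.\tag{8}$$

Fix $\varepsilon>0$. For a permutation $\sigma$, put $w_{ij}=F_{ij}F_{\sigma(i)\sigma(j)}$. Start from $A=[N]$, and repeatedly delete the smallest $i\in A$ with $\sum_{j\in A}w_{ij}\le\varepsilon N$. Call the final set the *core* $A(\sigma)$. By construction,

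$$\sum_{\{i,j\}\not\subseteq A(\sigma)}w_{ij}\le\varepsilon N^2,\tag{9}$$

and a nonempty core has at least $\varepsilon N/B^2$ elements.

**Lemma 3.** *Uniformly in $t$, the fraction of permutations with $|A(\sigma)|=t$ is at most $\exp(-t\log N+o(N\log N))$.*

*Proof.* Take $\delta=\varepsilon^2/(8B^2)$, and call $a,a'$ partners if they are counted in (8). There are $L_0=N^{o(1)}$ and a set $\mathcal B$ of at most $N/\log N$ indices such that every index outside $\mathcal B$ has at most $L_0$ partners.

For $v\in[-B,B]^N$, let $\Lambda(v)=\{a\notin\mathcal B:(Fv)_a\ge\varepsilon N/2\}$. By Cauchy–Schwarz,

$$\Big(\frac{\varepsilon N|\Lambda(v)|}2\Big)^2\le\|v\|^2\sum_{a,a'\in\Lambda(v)}(F^2)_{aa'}\le B^2N^2\big(\delta|\Lambda(v)|^2+B^2L_0|\Lambda(v)|\big).$$

Thus $|\Lambda(v)|\le L:=\lceil8B^4L_0/\varepsilon^2\rceil=N^{o(1)}$.

Given $\sigma$ with core $A$, define

$$\rho(i,a)=\frac1N\sum_j\mathbf 1_A(j)F_{ij}F_{a\sigma(j)}.$$

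By Hoeffding's inequality and a union bound, there are indices $j_1,\dots,j_\ell$, with $\ell=O(\log N)$, such that the corresponding sample average $\hat\rho(i,a)$ is within $\varepsilon/4$ of $\rho(i,a)$ for all $i,a$. Put

$$\Lambda_i=\{a\notin\mathcal B:\hat\rho(i,a)\ge3\varepsilon/4\}.$$

These lists have three properties.

1. They are determined by the sampled indices, their images under $\sigma$ and their membership in $A$. At most $(2N^2)^\ell$ systems of lists arise.
2. Each has size at most $L$. Indeed, $\Lambda_i\subseteq\Lambda(v)$ for the vector with $v_{\sigma(j)}=\mathbf 1_A(j)F_{ij}$.
3. If $i\in A$ and $\sigma(i)\notin\mathcal B$, then $\sigma(i)\in\Lambda_i$, because $\rho(i,\sigma(i))>\varepsilon$.

So at least $t'=\max\{t-|\mathcal B|,0\}$ indices are mapped into their lists. The number of possible $\sigma$ is at most $(2N^2)^\ell\,2^NL^{t'}(N-t')!$. The bound $(N-t')!/N!\le(e/N)^{t'}$ completes the proof. ∎

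#### The lower bound

We use the following consequence of the martingale inequality of Freedman (1975). Let $V$ be a function of $M$ independent Bernoulli variables with means at most $p'$, and suppose that flipping one variable changes $V$ by at most $b$. Then

$$\Pr[|V-\mathbb EV|\ge t]\le2\exp\Big(-\frac{t^2}{2b^2p'M+2bt/3}\Big).\tag{10}$$

**Step 1: parameters.** Fix a small $\eta>0$. From now on, constants may also depend on $\eta$. Put $p=D/N$, $x=2\log N/D$ and $J(\lambda)=\lambda\psi'(\lambda)-\psi(\lambda)$. The function $J$ increases from $0$ to $\infty$, and $\gamma(J(\lambda))=\psi'(\lambda)$.

Define $\lambda_0$ by $\psi'(\lambda_0)=(1-\eta)/2$. Let $\lambda$ be the largest number in $(0,\lambda_0]$ with $J(\lambda)\le(1-\eta)x$. On this interval $J(\lambda)\asymp\lambda^2$ and $\psi'(\lambda)\asymp\lambda$. Using the concavity of $\gamma$ and $D\ge1$, we get

$$\psi'(\lambda)\ge(1-\eta)\gamma(x),\qquad N/C\le\lambda^2pM\le CN\log N.\tag{11}$$

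Let $h(u)=e^{\lambda u-\psi(\lambda)}$. The functions

$$\phi(u)=\frac{h(u)-1}{\lambda},\qquad u\phi(u),\qquad\frac{h\log h-h+1}{\lambda^2}$$

are tame, with means $0$, $\psi'(\lambda)/\lambda$ and $J(\lambda)/\lambda^2$. Fix the probe that Lemma 2 provides for them. Set $F_{ab}=\phi(q_{ab})$ for $a\ne b$, and $F_{aa}=0$. Lemmas 1(c) and 2(ii) give (8).

**Step 2: a planted model.** Let $\mathbb P$ be the law of $G(N,p)$, and let $\mathbb E$ denote expectation under it. Under $\mathbb P_\pi$, include each pair $e$ independently with probability $p\,h(q_{\pi(e)})$, which is less than one for large $N$. The likelihood ratio with respect to $\mathbb P$ is

$$L_\pi=\prod_e\ell_e^\pi,\qquad\ell_e^\pi=1+\lambda F_{\pi(e)}\frac{\mathbf 1_{\mathcal E}(e)-p}{1-p}.$$

Let $L_\pi^A$ be the product over the pairs inside $A$, and put $V_\pi=\sum_{e\in\mathcal E}q_{\pi(e)}$.

Since $\sum_eq_e=0$, Lemma 2(i) shows that the mean of $V_\pi$ under $\mathbb P_\pi$ is

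$$p\lambda\sum_eq_e\phi(q_e)=(1+o(1))\,pM\psi'(\lambda).$$

Its variance is $O(pM)$, which by (11) is negligible compared with the squared mean.

The mean of $\log\ell_e^\pi$ under $\mathbb P_\pi$ is the divergence of $\mathrm{Bernoulli}(ph)$ from $\mathrm{Bernoulli}(p)$, where $h=h(q_{\pi(e)})$. Comparing second derivatives in $h$ shows that it equals $(1+O(p))\,p\,(h\log h-h+1)$. These terms are nonnegative, so their sum inside $A$ is at most half their sum over the full rows indexed by $A$. By Lemma 2(i),

$$\mathbb E_\pi\log L_\pi^A\le(1+o(1))\frac{D}{2}J(\lambda)|A|\le(1-\eta+o(1))|A|\log N.$$

Apply (10) with $b=O(\lambda)$ and $t=N(\log N)^{3/4}$. By (11), a deviation of size $t$ has probability $e^{-\Omega(N\sqrt{\log N})}$, so we may take a union bound over all $2^N$ sets $A$.

Consequently, for a deterministic $\kappa_N=o(N\log N)$, the event

$$\Omega_\pi=\big\{V_\pi\ge(1-\eta)pM\psi'(\lambda)\big\}\cap\big\{\log L_\pi^A\le(1-\eta)|A|\log N+\kappa_N\ \text{ for all }A\big\}$$

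satisfies $\mathbb P_\pi(\Omega_\pi)\to1$.

**Step 3: the second moment.** Define

$$Y=\frac1{N!}\sum_\pi L_\pi\mathbf 1_{\Omega_\pi}.$$

Then $\mathbb EY\to1$. Since $\mathbb P$ is invariant under relabeling,

$$\mathbb EY^2\le\frac1{N!}\sum_\sigma\mathbb E\big[L_{\rm id}\mathbf 1_{\Omega_{\rm id}}L_\sigma\big].$$

Fix $\varepsilon>0$ and let $A=A(\sigma)$. If $A$ is nonempty, bound $L_{\rm id}^A$ using $\Omega_{\rm id}$. The remaining factors belonging to different pairs are independent. Inside $A$ they have mean one. For a pair $e$ not inside $A$,

$$\mathbb E\,\ell_e^{\rm id}\ell_e^\sigma=1+\frac{p\lambda^2}{1-p}w_e\le\exp\Big(\frac{p\lambda^2}{1-p}w_e\Big).$$

By (9) and Lemma 3,

$$\mathbb EY^2\le e^{2\varepsilon p\lambda^2N^2}\Big(1+\sum_{\varepsilon N/B^2\le t\le N}e^{-\eta t\log N+o(N\log N)}\Big)=(1+o(1))\,e^{2\varepsilon p\lambda^2N^2}.$$

Put $V=\max_\pi V_\pi$. By Cauchy–Schwarz, for large $N$,

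$$\mathbb P\big[V\ge(1-\eta)pM\psi'(\lambda)\big]\ge\mathbb P[Y>0]\ge\tfrac12e^{-2\varepsilon p\lambda^2N^2}.\tag{12}$$

**Step 4: concentration.** Flipping one pair changes $V$ by at most $\frac12$. By (10),

$$\mathbb P\big[|V-\mathbb EV|\ge\eta pM\psi'(\lambda)\big]\le2e^{-c_\eta p\lambda^2N^2},\tag{13}$$

where $c_\eta>0$ does not depend on $\varepsilon$. Choose $\varepsilon=c_\eta/4$. Since $p\lambda^2N^2\to\infty$, (12) and (13) force $\mathbb EV\ge(1-2\eta)pM\psi'(\lambda)$ for large $N$. Applying (13) again, and then (11), we obtain w.h.p.

$$V\ge(1-3\eta)(1-\eta)\,pM\gamma(x).$$

W.h.p. $|\mathcal E|=(1+o(1))pM$. As $\eta$ was arbitrary, (1) gives the lower bound. ∎

### B.4 Proof of Theorem 3

Let $m=N\Delta/2$. For fixed $\Delta$, the number of labeled $\Delta$-regular graphs is of order $(2m)!/(m!\,2^m(\Delta!)^N)$ (Bollobás, 1980), which is $N^me^{-O(N)}$ or more. Also $\binom Mm\le N^me^{O(N)}$. A uniform graph with $m$ edges is therefore regular with probability at least $e^{-O(N)}$.

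The proof of (5) used no property of $X$, and (5) fails with probability at most $e^{-N\sqrt{\log N}}$. It thus holds w.h.p. after conditioning on regularity. By (1) and the bound $\gamma(x)\le\frac12-e^{-1-x}$,

$$1-\mathrm{Dec}_r(X,\mathcal G)\ge N^{-2/\Delta-o(1)}-O(1/N).$$

The last term is negligible because $\Delta\ge3$. ∎

### B.5 Proof of Proposition 1

Let $\mathbf A$ be the adjacency matrix, so that $\Sigma=I+\mathbf A/\Delta\succeq0$. Draw an $N\times d$ matrix with independent centered Gaussian columns of covariance $\Sigma$. Normalize its rows to obtain $x_1,\dots,x_N$, and use them in both views.

For large $C_0$, Bernstein's inequality shows that, with probability at least $1-1/N$, all pairs satisfy $|x_i^\top x_j-\Sigma_{ij}|<1/(2\Delta)$. On this event every edge has a larger cosine similarity than every non-edge.

Non-adjacent nodes receive independent uniform points, so $\mathbb Ee^{\beta x_i^\top x_j}=\iota$ for them. For adjacent nodes, the preceding estimate gives $\mathbb Ee^{\beta x_i^\top x_j}\le1+C/\Delta$, where $C$ depends only on $\tau$. By Jensen's inequality and Lemma 1(b),

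$$\mathbb E\mathcal L_{\rm con}\le\log(n\iota+C)-\beta\le\mathcal L^*+C'/N.$$

By Markov's inequality, $\mathcal L_{\rm con}\le\mathcal L^*+2C'/N$ with probability at least $\frac12$. The two events intersect, and we take $K(\tau)=2C'$. ∎
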